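# A Sharp Limit on Parameter Selection for the ℓ₁-norm Regularized Split Feasibility Problem with Box Constraints and a Round Target Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The ℓ₁-norm regularized *split feasibility problem* (SFP) can be solved by simple splitting methods once its parameter $\sigma$ is fixed. He, Ling and Xu, who gave such a method, asked how to choose $\sigma$ automatically. We determine the best worst-case guarantee when the aim is the sparsest solution with $\sigma$ below a given bound. Suppose that the constraint set is a box containing the origin, that $A^\top A$ has condition number at most $\kappa_A$, and that the target set is a point or a convex body whose radii of curvature differ by a factor of at most $\kappa_Q$. With $\kappa=\kappa_A\kappa_Q$, we prove that increasing $\sigma$ multiplies the number of nonzero entries by at most $K=(\kappa+1)^2/(4\kappa)$. Hence the largest allowed $\sigma$ is optimal up to the factor $K$. Guaranteeing any smaller constant factor is NP-hard when $\kappa>1$. When $\kappa_Q>1$, it is also impossible with any prescribed number of projections and exact solves. Sparsity is measured throughout by exact zeros.

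## 1 Introduction

The *split feasibility problem* (SFP) of Censor and Elfving [4] describes inverse problems in which both the unknown and its measurements are constrained. Given nonempty closed convex sets $\mathcal C\subset\mathbb R^n$ and $\mathcal Q\subset\mathbb R^m$ and a matrix $A$, it asks for a point $x$ with

$$x\in\mathcal C\quad\text{and}\quad Ax\in\mathcal Q. \tag{1.1}$$

Byrne's CQ algorithm [2] treats (1.1) by minimizing $f(x):=\frac12\|Ax-P_{\mathcal Q}Ax\|^2$ over $\mathcal C$, where $P_{\mathcal Q}$ is the projection onto $\mathcal Q$. To obtain sparse solutions, He and Zhu [9] studied the model

$$\min_{x\in\mathcal C}\ f(x)+\sigma\|x\|_1. \tag{1.2}$$

For $\mathcal C=\mathbb R^n$ and $\mathcal Q=\{b\}$, this is the lasso [17].

He, Ling and Xu [8] designed a convergent splitting algorithm for (1.2) whose steps consist of projections, shrinkage and matrix-vector products. They close with the assertion, attributed to [9], that raising $\sigma$ makes the solution sparser, and with the problem of selecting $\sigma$ automatically.

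Let $x_\sigma$ denote the solution of (1.2), assumed unique for now, and let $\|x\|_0$ count the nonzero entries of $x$. The residual $f(x_\sigma)$ is nondecreasing in $\sigma$, so a tolerance on the residual amounts to a bound $\sigma\le\bar\sigma$. A natural form of the selection problem is therefore

$$\mathrm{opt}:=\min\{\|x_\sigma\|_0 \mid 0<\sigma\le\bar\sigma\}. \tag{1.3}$$

If the assertion were always true, then $\bar\sigma$ would solve (1.3).

For the lasso, the assertion holds under positive cone or diagonal dominance conditions [5,6], but not in general. Indeed, Mairal and Yu [12] constructed solution paths with $(3^n+1)/2$ sign patterns. The support of a lasso solution has been bounded in terms of the sparsity of an underlying signal in [1,7,19]. For example, for exact measurements of an $s$-sparse vector and restricted isometry constant $\delta$, the bound of Foucart, Tadmor and Zhong [7] is

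$$\frac{(1+\delta)^2}{(\sqrt{1-\delta^2}-\delta/4)^2}\,s.$$

On the computational side, finding sparse approximate solutions of linear systems is NP-hard [13], but that problem ranges over all vectors rather than over one curve. Closer to (1.3), Sharma [15] studies the hardness of tuning the lasso against a validation loss, using the Mairal–Yu path as an encoding device. To our knowledge, the approximability of (1.3) has not been determined even for the lasso, and the effect of the shape of $\mathcal Q$ has not been quantified.

This paper settles both points when $\mathcal C$ is a box containing the origin and $\mathcal Q$ is round in the sense of Definition 2.2. Let $\kappa_A$ bound the condition number of $A^\top A$, let $\kappa_Q$ bound the ratio of the radii of curvature of $\mathcal Q$, and put

$$K(\kappa):=\frac{(\kappa+1)^2}{4\kappa},\qquad K:=K(\kappa_A\kappa_Q). \tag{1.4}$$

We first prove that $\|x_\sigma\|_0\le K\|x_{\sigma'}\|_0$ for $\sigma>\sigma'$, so that $\bar\sigma$ solves (1.3) within the factor $K$. A restricted condition number of sufficiently high order is enough for this. For exact sparse data, the bound is $s/(1-\delta^2)$, with a sharp constant. At $\delta=0.7$ it equals about $1.96s$, against about $9.9s$ above.

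Our main results show that this trivial rule has the best possible guarantee. If $\kappa_Q>1$, no rule attains a smaller constant factor with a prescribed number of projections onto $\mathcal Q$ and exact solves of (1.2), however large that number is (Theorem 4.1). If the instance is given explicitly and $\kappa_A\kappa_Q>1$, attaining a smaller constant factor is NP-hard (Theorem 4.2). The latter result includes the lasso with a matrix arbitrarily close to an isometry.

Sect. 2 fixes the notation and assumptions. Sect. 3 proves the sparsity bound. Sect. 4 constructs the hard instances and proves the two lower bounds, and Sect. 5 discusses their scope.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $u^\pm:=\max\{\pm u,0\}$. The ratio of the extreme eigenvalues of a positive definite matrix $G$ is $\operatorname{cond}(G)$. The matrix $A_U$ consists of the columns of $A$ indexed by $U$. Recall that $\nabla f(x)=A^\top(Ax-P_{\mathcal Q}Ax)$.

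**Definition 2.1** A *box* is a product $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$ of closed, possibly unbounded, intervals containing $0$.

**Definition 2.2** Let $\mathcal Q$ be compact and convex, with support function $h(\nu):=\max_{q\in\mathcal Q}\langle\nu,q\rangle$, and let $\kappa_Q\ge1$. We call $\mathcal Q$ *$\kappa_Q$-round* if it is a singleton, or if there are $0<\rho_1\le\rho_2\le\kappa_Q\rho_1$ such that $h-\rho_1\|\cdot\|$ and $\rho_2\|\cdot\|-h$ are convex.

When $h$ is twice continuously differentiable away from $0$, the last condition says that all principal radii of curvature lie in $[\rho_1,\rho_2]$; see [14, Sect. 2.5]. Points and Euclidean balls are $1$-round.

**Definition 2.3** For $1\le t\le n$, the matrix $A$ is *$(\kappa_A,t)$-conditioned* if $A_U^\top A_U$ is positive definite and $\operatorname{cond}(A_U^\top A_U)\le\kappa_A$ whenever $1\le|U|\le t$.

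The function in (1.4) is increasing on $[1,\infty)$, and

$$K\Big(\frac{1+\delta}{1-\delta}\Big)=\frac1{1-\delta^2},\qquad 0\le\delta<1. \tag{2.1}$$

We use the Kantorovich inequality [10, Sect. 7.4] in the following form. If $G$ is symmetric positive definite with $\operatorname{cond}(G)\le\kappa$, then

$$\|Gv\|^2\|v\|^2\le K(\kappa)\langle Gv,v\rangle^2\quad\text{for all } v. \tag{2.2}$$

Finally, if $x$ and $x'$ solve (1.2) with parameters $\sigma>\sigma'\ge0$, comparing their objective values gives

$$\|x\|_1\le\|x'\|_1\quad\text{and}\quad f(x)\ge f(x'). \tag{2.3}$$

## 3 Sparsity Bound and Its Analysis

Throughout this section, $\mathcal C$ is a box and $\mathcal Q$ is $\kappa_Q$-round. Parameters are positive, except that we allow $\sigma'=0$ when $\mathcal Q$ is a singleton.

If $0\in\mathcal Q$, then $0$ is the only solution of (1.2) for $\sigma>0$, and Theorem 3.1 below is trivial. We therefore assume $0\notin\mathcal Q$. A solution $x$ with $\sigma>0$ then satisfies $Ax\notin\mathcal Q$. Otherwise $\nabla f(x)=0$, so $x$ would minimize $\|\cdot\|_1$ over $\mathcal C$ and would equal $0$.

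### 3.1 A Rescaled Optimality Condition

The function $f$ need not be strongly convex, even if $A=I$ and $\mathcal Q$ is a ball. We get around this by changing the length of the residual while keeping its direction. Put $\rho:=(\rho_1+\rho_2)/2$ and $\omega:=(\rho_2-\rho_1)/2$. For $y\notin\mathcal Q$, write $y-P_{\mathcal Q}y=r\nu$ with $r>0$ and $\|\nu\|=1$, and define

$$w(y):=(\rho+r)\nu .$$

For $\mathcal Q=\{b\}$, define $w(y):=y-b$ for every $y$.

**Lemma 3.1** *For any $y,y'$ in the domain of $w$, there is a symmetric positive definite matrix $M$ with $\operatorname{cond}(M)\le\kappa_Q$ and $w(y)-w(y')=M(y-y')$.*

*Proof* For a singleton, take $M=I$. Otherwise let $q:=P_{\mathcal Q}y$ and $w:=w(y)$, and use primes for the quantities belonging to $y'$.

The convex functions $h$ and $\rho_2\|\cdot\|-h$ have a sum that is differentiable away from $0$. Hence both are differentiable there, and $q=\nabla h(\nu)$. Thus $q-\rho_1\nu$ and $\rho_2\nu'-q'$ are gradients of the sublinear functions $h-\rho_1\|\cdot\|$ and $\rho_2\|\cdot\|-h$. They define linear minorants of these functions, whose sum is $2\omega\|\cdot\|$. With $e:=q-q'-\rho(\nu-\nu')$, this gives

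$$\|e+\omega(\nu+\nu')\|\le2\omega .$$

Exchanging $y$ and $y'$ gives the same inequality with $-e$ in place of $e$. By the parallelogram law,

$$\|e\|^2\le4\omega^2-\omega^2\|\nu+\nu'\|^2=\omega^2\|\nu-\nu'\|^2 .$$

Moreover,

$$\|w-w'\|^2=(r-r')^2+(\rho+r)(\rho+r')\|\nu-\nu'\|^2\ge\rho^2\|\nu-\nu'\|^2 .$$

Hence $\|e\|\le(\omega/\rho)\|w-w'\|$. We can therefore write $e=E(w-w')$, where $E$ is a scalar multiple of a symmetric orthogonal matrix and $\|E\|\le\omega/\rho$. Since $y-y'=w-w'+e$, we may take $M=(I+E)^{-1}$. Its condition number is at most $(\rho+\omega)/(\rho-\omega)\le\kappa_Q$. □

Let $x$ solve (1.2). Put $p:=-A^\top w(Ax)$ and $\lambda:=\sigma(\rho+r)/r$, where $r=\|Ax-P_{\mathcal Q}Ax\|$. For a singleton, put $\lambda:=\sigma$. Since $\mathcal C$ is a product of intervals, the optimality condition, multiplied by a positive scalar, becomes

$$p_i(\xi-x_i)\le\lambda(|\xi|-|x_i|),\qquad \xi\in\mathcal C_i,\quad i=1,\dots,n. \tag{3.1}$$

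Call $i$ *tight* if $p_i\xi\ge\lambda|\xi|$ for some nonzero $\xi\in\mathcal C_i$. Taking $\xi=0$ in (3.1) shows that every index in $\operatorname{supp}x$ is tight.

Two solutions $x,\hat x$ for the same $\sigma>0$ satisfy $\langle\nabla f(x)-\nabla f(\hat x),x-\hat x\rangle\le0$. Firm nonexpansiveness of $I-P_{\mathcal Q}$ then gives $w(Ax)=w(A\hat x)$, and Lemma 3.1 gives $Ax=A\hat x$. So all solutions have the same tight set, and the solution is unique if $A$ is injective.

### 3.2 Sparsity Analysis

As in [1,7,19], we count indices through their contribution to the norm of a gradient. The sharp constant comes from applying (2.2) to the difference of two rescaled gradients.

**Lemma 3.2** *Suppose that $A$ is injective and $\operatorname{cond}(A^\top A)\le\kappa_A$. Let $x$ and $x'$ solve (1.2) with parameters $\sigma>\sigma'$. Let $T$ be the tight set of $x$, and let $S':=\operatorname{supp}x'$. Then $|T\cup S'|\le K|S'|$.*

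*Proof* Put $\Delta:=x'-x$, $g:=p-p'$ and $\mu:=\lambda-\lambda'$. By Lemma 3.1, $g=A^\top MA\Delta$, and $\operatorname{cond}(A^\top MA)\le\kappa_A\kappa_Q$. Adding (3.1) for $x$ with $\xi=x_i'$ to (3.1) for $x'$ with $\xi=x_i$ yields

$$g_i\Delta_i\le\mu(|x_i'|-|x_i|). \tag{3.2}$$

We claim that $\mu>0$. If $\Delta=0$, this follows from the definition of $\lambda$. Otherwise $0<\langle g,\Delta\rangle\le\mu(\|x'\|_1-\|x\|_1)$, and (2.3) applies.

Let $i\in T\setminus S'$, and let $\xi$ witness its tightness. Since $x_i'=0$, (3.1) gives $p_i'\xi\le\lambda'|\xi|$. Hence

$$|g_i|\ge\mu,\qquad i\in T\setminus S'. \tag{3.3}$$

If $\Delta=0$, then $g=0$ and $T\subset S'$, so we are done.

Otherwise let $P:=\{i\mid g_i\Delta_i>0\}$. By (3.2), $P\subset S'$ and $|g_i|\le\mu$ on $P$. Also $0<\langle g,\Delta\rangle\le\|g_P\|\|\Delta\|$, so (2.2) gives $\|g\|^2\le K\|g_P\|^2$. Together with (3.3), this implies

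$$\mu^2|T\setminus S'|\le\|g\|^2-\|g_P\|^2\le(K-1)\|g_P\|^2\le(K-1)\mu^2|S'| .$$

Dividing by $\mu^2$ completes the proof. □

**Theorem 3.1** *Let $\mathcal C$ be a box and let $\mathcal Q$ be $\kappa_Q$-round. Let $x'$ solve (1.2) with parameter $\sigma'>0$ (or $\sigma'\ge0$ if $\mathcal Q$ is a singleton), and put $s:=\|x'\|_0$. Suppose that $A$ is $(\kappa_A,t)$-conditioned, where $t=n$ or $t>Ks$. Then, for every $\sigma>\sigma'$, problem (1.2) has a unique solution $x_\sigma$, and*

$$|\operatorname{supp}x_\sigma\cup\operatorname{supp}x'|\le Ks .$$

*In particular, if $t=n$, then $\|x_{\bar\sigma}\|_0\le K\cdot\mathrm{opt}$ in (1.3).*

*Proof* For $t=n$, apply Lemma 3.2. Suppose now that $t>Ks$, and put $S':=\operatorname{supp}x'$.

For each $U\supset S'$ with $|U|=t$, restrict (1.2) to vectors supported in $U$. Choose $U$ with the smallest optimal value for the parameter $\sigma$. Let $x$ be the corresponding minimizer, with support $S$. Lemma 3.2, applied to $A_U$, gives $|S\cup S'|\le Ks<t$.

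If $x$ did not solve the full problem, then (3.1) would fail at some index $j$. Changing $x_j$ alone would lower the objective. Since $|S\cup S'\cup\{j\}|\le t$, this contradicts the choice of $U$. So $x$ solves (1.2).

Let $T$ be its tight set. If $|T\cup S'|\ge t$, choose $V$ with $S\cup S'\subset V\subset T\cup S'$ and $|V|=t$. Lemma 3.2 for $A_V$ gives $t\le Ks$, a contradiction. We may therefore apply the lemma with $V=T\cup S'$ and obtain $|V|\le Ks$. All solutions are supported in $V$ and have the same image under $A$. Since $A_V$ is injective, they coincide. □

**Remark 3.1** For the lasso with $b=Ax'$, take $\sigma'=0$. If $A$ has restricted isometry constant $\delta$ of order $t$, then (2.1) gives

$$\delta<\sqrt{1-s/t}\quad\Longrightarrow\quad\|x_\sigma\|_0\le\frac{s}{1-\delta^2}\quad\text{for all }\sigma>0 .$$

For $t\ge4s/3$, the hypothesis is the sharp recovery condition of Cai and Zhang [3]. It was observed in [7] that computed support sizes are consistent with that condition.

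**Remark 3.2** The constant is sharp for the lasso. Let $1\le s<n$, $D:=\{1,\dots,n-s\}$ and $H:=\{n-s+1,\dots,n\}$. For a unit vector $v$, the matrix $G:=I+\frac1n\mathbf 1\mathbf 1^\top-vv^\top$ satisfies

$$\|G-I\|^2=1-\tfrac1n\langle\mathbf 1,v\rangle^2,\qquad Gv=\tfrac1n\langle\mathbf 1,v\rangle\mathbf 1 .$$

For $v=\mathbf 1_H/\sqrt s$ we denote it by $G_0$, so that

$$\|G_0-I\|=\sqrt{1-s/n},\qquad G_0^{-1}\mathbf 1=\tfrac ns\mathbf 1_H . \tag{3.4}$$

Now suppose $n/s<K(\kappa_A)$, and take $v$ in the direction of $\mathbf 1_H-\varepsilon\mathbf 1_D$. For small $\varepsilon>0$, (2.1) gives $\operatorname{cond}(G)\le\kappa_A$. Put $A=G^{1/2}$ and $b=A(\mathbf 1_H+\sigma'G^{-1}\mathbf 1)$. The point $x=\mathbf 1_H-(\sigma-\sigma')G^{-1}\mathbf 1$ satisfies $A^\top(b-Ax)=\sigma\mathbf 1$, so it is optimal whenever it is nonnegative. It has $s$ positive entries at $\sigma=\sigma'$, and $n$ positive entries for slightly larger $\sigma$.

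**Remark 3.3** A box cannot be replaced by an arbitrary convex set containing $0$. Let $n\ge2$, $A=I$ and $\mathcal Q=\{b\}$, and let $\mathcal C$ be the triangle with vertices $0$, $\mathbf 1_{\{1\}}$ and $\mathbf 1/(2n)$. Then $x_\sigma=P_{\mathcal C}(b-\sigma\mathbf 1)$. Take $b=\theta b^0$, where $b^0$ has first entry $2$ and mean $3$. For large $\theta$, the solution is the second vertex at $\sigma=\theta/2$ and the third at $\sigma=2\theta$. The support grows from $1$ to $n$, although $K=1$.

## 4 Lower Bounds for Parameter Selection

From now on $\mathcal C=\mathbb R^n$. Both lower bounds start from (3.4). Along a positive lasso path with Gram matrix $G_0$, the coordinates in $D$ do not move. Arbitrarily small perturbations can therefore decide when those coordinates vanish.

### 4.1 Construction of the Target Set

We first divide the condition number of a Gram matrix between $A$ and $\mathcal Q$. Let $g$ be a $C^2$ function with compact support in the open unit ball of $\mathbb R^n$. For $\nu=(z,z_0)\in\mathbb R^n\times\mathbb R$, put

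$$\hat g(\nu):=\begin{cases}\|\nu\|\,g(z/\|\nu\|),& z_0>0,\\ 0,& z_0\le0.\end{cases}$$

This function is positively homogeneous and is $C^2$ away from $0$.

**Lemma 4.1** *Let $\kappa_A\ge1$, $\kappa_Q>1$ and $\delta\in(0,1)$ satisfy $(1+\delta)/(1-\delta)<\kappa_A\kappa_Q$. There are a number $r_0\in(0,1)$ and a polynomial $\pi$ with rational coefficients, positive on $[1-\delta,1+\delta]$, that depend only on these three numbers and have the following property.*

*For any symmetric $n\times n$ matrix $G$ with $\|G-I\|\le\delta$, put $R:=\pi(G)$ and $Ax:=(Rx,0)$. Then $\operatorname{cond}(A^\top A)\le\kappa_A$, and there is a $\kappa_Q$-round set $\mathcal Q_G\subset\mathbb R^{n+1}$ whose support function satisfies*

$$h\big(z,\sqrt{1-\|z\|^2}\big)=\psi(z),\qquad\|z\|<r_0, \tag{4.1}$$

*with $\psi(z)=\frac12\langle z,R^2G^{-1}z\rangle$. Moreover, if $\varphi$ is smooth with compact support in $\{\|z\|<r_0\}$, then $h+\varepsilon\hat\varphi$ is the support function of a $\kappa_Q$-round set for all small $\varepsilon>0$.*

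*Proof* Choose $\pi$ so that, on $[1-\delta,1+\delta]$, the ratio of the maximum to the minimum is at most $\kappa_A$ for $\pi(u)^2$ and less than $\kappa_Q$ for $\pi(u)^2/u$. If $\kappa_A=1$, take $\pi=1$. Otherwise take a close uniform approximation of $u^{\theta/2}$, where $\theta=\log\kappa_A/\log(\kappa_A\kappa_Q)$.

This gives the bound on $A$. It also gives constants $0<\omega_0<\omega<\rho$, independent of $G$ and $n$, such that

$$\|R^2G^{-1}-\rho I\|\le\omega_0,\qquad\frac{\rho+\omega}{\rho-\omega}\le\kappa_Q .$$

Put $g_0(z):=\psi(z)-\rho(1-\sqrt{1-\|z\|^2})$. For $\|z\|\le\eta<1$, we have

$$\|\nabla^2g_0(z)\|\le\beta:=\omega_0+\rho\big((1-\eta^2)^{-3/2}-1\big).$$

Consequently $\|\nabla g_0(z)\|\le\beta\|z\|$ and $|g_0(z)|\le\beta\|z\|^2/2$. Fix $\eta$ so small that $\beta(1+3\eta)(1+\eta^2)<\omega$.

Fix also a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on some interval $[0,r_0]$, vanishes on $[\eta,\infty)$, and satisfies

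$$|\chi'(r)|\le\eta/r,\qquad|\chi''(r)|\le\eta/r^2 .$$

A sufficiently slowly varying smooth step in the variable $\log r$ has these properties. By the product rule, $g(z):=\chi(\|z\|)g_0(z)$ satisfies $\|\nabla^2g\|\le\beta(1+3\eta)$. Define

$$h(\nu):=\rho(\|\nu\|-z_0)+\hat g(\nu). \tag{4.2}$$

Then (4.1) holds.

Let $\nu=(z,z_0)$ be a unit vector with $z_0>0$, and let $(v,v_0)$ be a unit vector orthogonal to it. The second derivative of $\hat g$ at $\nu$ in that direction is

$$\langle v,\nabla^2g(z)v\rangle+g(z)-\langle\nabla g(z),z\rangle . \tag{4.3}$$

Since $g(0)=0$ and $g$ vanishes for $\|z\|\ge\eta$, Taylor's formula bounds the modulus of (4.3) by $\beta(1+3\eta)(1+\eta^2)<\omega$. The Hessian of $\hat g$ annihilates $\nu$, and that of the norm is $I-\nu\nu^\top$. So the functions $\omega\|\cdot\|\pm\hat g$ have positive semidefinite Hessians away from $0$, and they are convex by continuity.

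It follows that $h-(\rho-\omega)\|\cdot\|$ and $(\rho+\omega)\|\cdot\|-h$ are convex. In particular, $h$ is sublinear and is the support function of a $\kappa_Q$-round set. Replacing $g$ by $g+\varepsilon\varphi$ changes (4.3) uniformly by $O(\varepsilon)$, which proves the last assertion. □

**Lemma 4.2** *Let $A$ be as in Lemma 4.1. Let $\mathcal Q=Ax^\circ+\mathcal Q'$, where $\mathcal Q'$ is round and its support function satisfies (4.1) for some differentiable $\psi$. Suppose that*

$$\|z\|<r_0,\qquad R(x-x^\circ)=\nabla\psi(z),\qquad r:=\langle z,\nabla\psi(z)\rangle-\psi(z)>0 .$$

*Then $\nabla f(x)=rRz$.*

*Proof* Put $y:=A(x-x^\circ)=(\nabla\psi(z),0)$ and $\nu:=(z,\sqrt{1-\|z\|^2})$. By (4.1), the restriction of $\langle\cdot,y\rangle-h$ to the unit sphere is stationary at $\nu$, with value $r$. Euler's identity then gives $y-\nabla h(\nu)=r\nu$. The point $\nabla h(\nu)$ lies in $\mathcal Q'$ and has outer normal $\nu$, so it equals $P_{\mathcal Q'}y$. Hence $\nabla f(x)=rA^\top\nu=rRz$. □

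### 4.2 Rules Based on Projections

The algorithm of [8] accesses $\mathcal Q$ only through $P_{\mathcal Q}$. We allow a selection rule more than this. An *$N$-call rule* knows $A$ and $\bar\sigma$ and may use randomness and unlimited computation. It makes at most $N$ adaptive calls, each of which returns either $P_{\mathcal Q}y$ for a chosen $y$ or the exact solution $x_\sigma$ for a chosen $\sigma>0$. It then outputs a parameter in $(0,\bar\sigma]$.

**Theorem 4.1** *Let $\kappa_A\ge1$ and $\kappa_Q>1$, and let $1\le s<n$ be integers with $n/s<K(\kappa_A\kappa_Q)$. Let $\mathcal C=\mathbb R^n$. There are $A\in\mathbb R^{(n+1)\times n}$ with $\operatorname{cond}(A^\top A)\le\kappa_A$ and $\bar\sigma>0$ with the following property.*

*For every $N$, every $N$-call rule and every $\gamma\in(0,1)$, there is a $\kappa_Q$-round set $\mathcal Q$ for which (1.1) is consistent and $\mathrm{opt}\le s$, but the output $\sigma$ satisfies $\|x_\sigma\|_0=n$ with probability at least $1-\gamma$.*

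*Proof* By (2.1) and (3.4), Lemma 4.1 applies to $G=G_0$. Put $z(\lambda):=-\lambda R^{-1}\mathbf 1$. Choose $\bar\lambda\in(0,s/n)$ with $\|z(\bar\lambda)\|<r_0$, and set $\bar\sigma:=n\bar\lambda^3/2$.

Take an integer $J\ge(N+1)/\gamma$ and distinct numbers $\lambda_1,\dots,\lambda_J\in(0,\bar\lambda)$. Choose smooth functions $\varphi_j\ge0$ with pairwise disjoint compact supports in $\{\|z\|<r_0\}$ such that

$$\nabla\varphi_j(z(\lambda_j))=-R\mathbf 1_D .$$

For a small $\varepsilon>0$, put $x^\circ:=\mathbf 1_H+\varepsilon\mathbf 1_D$ and $\mathcal Q_0:=Ax^\circ+\mathcal Q_G$. Let $\mathcal Q_j$ be the translate by $Ax^\circ$ of the set with support function $h+\varepsilon\hat\varphi_j$. All these sets are $\kappa_Q$-round. Since $\nabla h(0,1)=0$ and $\varphi_j\ge0$, we have $Ax^\circ\in\mathcal Q_0\subset\mathcal Q_j$.

First consider $\mathcal Q_0$. For $0<\lambda\le\bar\lambda$, all entries of $x(\lambda):=x^\circ-\lambda\frac ns\mathbf 1_H$ are positive. By (3.4), Lemma 4.2 applies with $z=z(\lambda)$ and $r=n\lambda^2/2$, and gives

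$$\nabla f(x(\lambda))=-\tfrac12n\lambda^3\,\mathbf 1 .$$

Thus $x(\lambda)$ is the solution for $\sigma=n\lambda^3/2$. Every $\sigma\in(0,\bar\sigma]$ therefore yields $n$ nonzero entries.

Next consider $\mathcal Q_j$. The point $x^j:=x(\lambda_j)-\varepsilon\mathbf 1_D$ is nonnegative, has $s$ nonzero entries, and satisfies

$$R(x^j-x^\circ)=\nabla(\psi+\varepsilon\varphi_j)(z(\lambda_j)).$$

Lemma 4.2 gives $\nabla f(x^j)=-\sigma_j\mathbf 1$ with $\sigma_j=n\lambda_j^3/2+O(\varepsilon)$. We take $\varepsilon$ so small that all $\sigma_j$ lie in $(0,\bar\sigma)$. Then $\mathrm{opt}\le s$ for each $\mathcal Q_j$.

We claim that, for any $y$, there is at most one $j$ with $P_{\mathcal Q_j}y\ne P_{\mathcal Q_0}y$. If $y\in\mathcal Q_0$, there is none. Otherwise put $\nu:=y-P_{\mathcal Q_0}y$. For all but at most one $j$, we have $\hat\varphi_j(\nu)=0$. For those $j$, the vector $\nu$ is also normal to $\mathcal Q_j$ at $P_{\mathcal Q_0}y$, which proves the claim.

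The optimality condition at $x$ depends on the target set only through the projection of $Ax$. Hence, for each $\sigma$, the unique solutions for $\mathcal Q_j$ and $\mathcal Q_0$ also differ for at most one $j$.

Fix the random choices of the rule and run it on $\mathcal Q_0$. For all but at most $N+1$ indices $j$, its answers, its output and the solution at that output are the same for $\mathcal Q_j$. That solution has $n$ nonzero entries. By averaging, some $j$ has this outcome with probability at least $1-(N+1)/J$. □

Applied to the rule that always returns $\bar\sigma$, this theorem shows that the constant of Theorem 3.1 is sharp when $\kappa_Q>1$. Remark 3.2 covers $\kappa_Q=1$.

### 4.3 Polynomial-Time Rules

When the instance is given explicitly, the good parameter has to be hidden computationally. We call a sequence of functions

$$u_j(t)=c_j+a_jt+\sum_{i<j}w_{ji}\,u_i(t)^+,\qquad j=1,\dots,d, \tag{4.4}$$

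a *network*. We reproduce its signs by minimizing a sum of squares with geometrically decreasing weights. This is the weak-feedback device used for neural networks by Xie and Seung [18]. Here it is combined with (3.4), so that its cost in conditioning is arbitrarily small.

**Lemma 4.3** *Let (4.4) have rational coefficients and satisfy $u_j(0)\ge0$ for all $j$. Let $n>d$, and let $\delta\in(0,1)$ be rational with $\delta^2>d/n$. In time polynomial in $n$ and the encoding length, one can compute rational $B\in\mathbb R^{2n\times n}$ and $b\in\mathbb R^{2n}$ with $\|B^\top B-I\|\le\delta$ such that, for each $t\in(0,1]$, the minimizer $x(t)$ of $\frac12\|Bx-b\|^2+t\|x\|_1$ satisfies*

$$\begin{aligned}x_j(t)&>0&&\text{if } j>d,\ \text{or if } j\le d\text{ and } u_j(t)>1/4,\\ x_j(t)&=0&&\text{if } j\le d\text{ and } u_j(t)<-1/4 .\end{aligned}$$

*Proof* Let the integer $W\ge1$ bound the moduli of all coefficients in (4.4). Put

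$$L:=(1+W)^d,\qquad\varepsilon:=\frac{\delta^2-d/n}{16nWL},\qquad H:=\{d+1,\dots,n\}.$$

For $x\in\mathbb R^n$, let $\bar x$ be the mean of $x_i$ over $i\in H$. Define $\tau:=3-\frac1n\sum_{i=1}^nx_i$ and, for $j\le d$,

$$\zeta_j:=\varepsilon^{-j}x_j,\qquad e_j:=\zeta_j-c_j-a_j\tau-\sum_{i<j}w_{ji}\zeta_i .$$

We specify $B$ and $b$ by listing the entries of $Bx-b$. They are $\varepsilon^je_j$ for $j\le d$, then $x_i-\bar x$ for $i\in H$, and finally $n$ copies of $-\tau$. All coefficients have polynomial bit length.

Replacing $\varepsilon^je_j$ by $x_j$ gives a matrix $B_0$ with $B_0^\top B_0=G_0$, where $s=n-d$ in (3.4). The matrix $B-B_0$ has at most $d$ nonzero rows, with entries of modulus at most $2W\varepsilon$. Hence $\|B-B_0\|\le2nW\varepsilon\le1$. Since $\|B_0\|\le\sqrt2$,

$$\|B^\top B-I\|\le\sqrt{d/n}+8nW\varepsilon\le\delta .$$

Now let $x$ minimize $\Phi(x):=\frac12\|Bx-b\|^2+t\sum_ix_i$ subject to $x_1,\dots,x_d\ge0$. We will show that $x=x(t)$. Use $\zeta$, $\tau$ and the zero-sum vector $(x_i-\bar x)_{i\in H}$ as affine coordinates. Up to a constant,

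$$\Phi=\frac12\sum_{j\le d}\varepsilon^{2j}e_j^2+\frac n2(\tau-t)^2+\frac12\sum_{i\in H}(x_i-\bar x)^2 .$$

The optimality conditions are $x_i=\bar x$ on $H$, together with

$$n(\tau-t)=\sum_{j\le d}\varepsilon^{2j}a_je_j,\qquad m_j:=e_j-\sum_{l>j}\varepsilon^{2(l-j)}w_{lj}e_l\ge0,\qquad m_j\zeta_j=0 .$$

Put $\tilde u_j:=\zeta_j-m_j$, so that $\zeta_j=\tilde u_j^+$ and $m_j=\tilde u_j^-$. Put also $\bar e:=\max_j|e_j|$ and $\alpha:=2dW^2\varepsilon^2\bar e$. The conditions above give $|\tau-t|\le W\varepsilon^2\bar e$ and $|e_j-m_j|\le dW\varepsilon^2\bar e$. Therefore

$$\Big|\tilde u_j-c_j-a_jt-\sum_{i<j}w_{ji}\tilde u_i^+\Big|\le\alpha .$$

By induction on $j$,

$$|\tilde u_j-u_j(t)|\le\alpha(1+W)^{j-1}. \tag{4.5}$$

The same induction gives $|u_j(0)|\le L$ and $|u_j(t)-u_j(0)|\le Lt$. As $u_j(0)\ge0$, we get $u_j(t)^-\le Lt$. By (4.5), both $m_j$ and $|e_j|$ are at most $Lt+\alpha L$. Our choice of $\varepsilon$ ensures $\alpha L\le\bar e/2$. Consequently

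$$\bar e\le2Lt,\qquad m_j\le2Lt,\qquad|\tilde u_j-u_j(t)|\le4dW^2L^2\varepsilon^2\le\tfrac14 .$$

Since $x_j=\varepsilon^j\tilde u_j^+$, the first $d$ entries have the asserted signs. Also $x_j\le3L\varepsilon\le1$ for $j\le d$, and $\tau\le2$. Hence

$$(n-d)\bar x=n(3-\tau)-\sum_{j\le d}x_j\ge n-d,$$

so the entries in $H$ are positive.

Finally, $\partial\Phi/\partial x_j$ equals $\varepsilon^jm_j\in[0,2t]$ for $j\le d$, and vanishes for $j\in H$. Thus the entries of $B^\top(b-Bx)$ lie in $[-t,t]$ and equal $t$ wherever $x_j>0$. These are the lasso optimality conditions, so $x=x(t)$. □

In the next theorem, $\kappa_A$, $\kappa_Q$ and $c$ are fixed constants, and $A$ and $\bar\sigma$ are rational. If $\kappa_Q=1$, the set $\mathcal Q$ is a rational point. If $\kappa_Q>1$, it is a rational translate of $\mathcal Q_G$, encoded by a rational matrix $G$ through the fixed formula (4.2).

**Theorem 4.2** *Let $\kappa_A,\kappa_Q\ge1$ and $1\le c<K(\kappa_A\kappa_Q)$. Consider (1.3) with $\mathcal C=\mathbb R^n$, $\operatorname{cond}(A^\top A)\le\kappa_A$ and a $\kappa_Q$-round set $\mathcal Q$, encoded as above.*

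*(i) Given such an instance and an integer $s$, it is NP-hard to distinguish $\mathrm{opt}\le s$ from $\mathrm{opt}>cs$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always returns a rational $\sigma\in(0,\bar\sigma]$ with $\|x_\sigma\|_0\le c\cdot\mathrm{opt}$.*

*Proof* We reduce from 3-SAT. Let the formula have $k$ variables, and let $d_0$ be $k$ plus the number of clauses. We may assume that the all-true assignment does not satisfy it.

*Step 1: the network.* We use the iterated tent map, as in [16]:

$$u_1(t):=1-2t,\qquad u_{j+1}:=2|u_j|-1=4u_j^+-2u_j-1 .$$

Then $u_j(0)=1$, and $u_j$ is $2^j$-Lipschitz. Say that $t$ *encodes* the assignment in which variable $j$ is true exactly when $u_j(t)>0$.

Every assignment is encoded by some $t\in(0,1)$ with $|u_j(t)|\ge2^{-k}$ for all $j\le k$. To see this, start from $u_{k+1}=0$ and solve backwards by $u_j=\pm(1+u_{j+1})/2$ with the desired signs. Induction gives $2^{j-k-1}\le|u_j|\le1-2^{j-k-1}$.

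Represent variable $j$ by the function $u_j$ and its negation by $-u_j$. Define $v_\Gamma$ for each clause $\Gamma$, and an output $o$, by

$$v_\Gamma:=1-2^k\sum_{\ell\in\Gamma}\ell^+,\qquad o:=\sum_\Gamma v_\Gamma^+-\tfrac12 .$$

If the assignment encoded by $t$ violates $\Gamma$, then $v_\Gamma(t)=1$, so $o(t)\ge1/2$. In particular $o(0)\ge1/2$. If the formula is satisfiable, then $o(t)=-1/2$ at the point $t$ just constructed for a satisfying assignment.

Choose a rational $\delta\in(0,1)$ and positive integers $a,a'$, depending only on the fixed constants, such that

$$c<\frac{a-1}{a'+1}<\frac a{a'}<\frac1{1-\delta^2}<K(\kappa_A\kappa_Q).$$

Put $n:=ad_0$, $d:=(a-a')d_0$ and $s:=(a'+1)d_0$. Then $d>d_0$ and $d/n<\delta^2$.

The network begins with $u_1,\dots,u_k$. For each clause it then contains one of $\pm v_\Gamma$, chosen to be nonnegative at $0$. It ends with $d-d_0$ copies of $o$. By the identity $(-u)^+=u^+-u$ and substitution, it has the form (4.4), with coefficients of polynomial bit length. Let $B$, $b$ and $x(t)$ be given by Lemma 4.3.

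If the formula is satisfiable, all output coordinates vanish for some $t\in(0,1)$, and then $\|x(t)\|_0\le n-d+d_0=s$. If it is unsatisfiable, then $\|x(t)\|_0\ge n-d_0>cs$ for every $t\in(0,1]$.

*Step 2: the instance.* By (2.1), $(1+\delta)/(1-\delta)<\kappa_A\kappa_Q$. If $\kappa_Q=1$, take $A=B$, $\mathcal Q=\{b\}$ and $\bar\sigma=1$, and put $\sigma(t):=t$.

If $\kappa_Q>1$, apply Lemma 4.1 to $G:=B^\top B$ to obtain $A$, $R$ and $\mathcal Q_G$. Choose a rational $\gamma>0$ of order $1/n$ with $\gamma\sqrt n\,\|R^{-1}\|<r_0$. Put $x^\circ:=G^{-1}B^\top b$ and

$$\mathcal Q:=\gamma Ax^\circ+\mathcal Q_G,\qquad z(t):=\gamma R^{-1}G(x(t)-x^\circ).$$

Since $x(t)\ne0$, the lasso conditions give $\|G(x(t)-x^\circ)\|_\infty=t$. Thus $0<\|z(t)\|<r_0$ for $t\in(0,1]$. Lemma 4.2, with $\gamma x^\circ$ in place of $x^\circ$, yields

$$\nabla f(\gamma x(t))=\gamma\,r(t)\,G(x(t)-x^\circ),\qquad r(t):=\tfrac12\gamma^2\|B(x(t)-x^\circ)\|^2>0 .$$

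So $\gamma x(t)$ is the unique solution of (1.2) for $\sigma(t):=\gamma\,t\,r(t)$.

The function $r$ is continuous, and it is nondecreasing by (2.3) for the lasso. Hence $t\mapsto\sigma(t)$ is an increasing bijection from $(0,1]$ onto $(0,\bar\sigma]$, where $\bar\sigma:=\sigma(1)$. Convex quadratic programs with rational data can be solved exactly in polynomial time [11], so $\sigma(t)$ can be computed in polynomial time for rational $t$.

In both cases, the supports available in (1.3) are exactly those of $x(t)$, $0<t\le1$. This proves (i).

*Step 3: decoding.* Suppose that the formula is satisfiable and that an algorithm returns $\sigma=\sigma(t)$ with $\|x_\sigma\|_0\le c\cdot\mathrm{opt}$. This number is less than $n-d_0$, so some output coordinate vanishes. Hence $o(t)\le1/4$, and $v_\Gamma(t)\le3/4$ for every clause. Each clause therefore contains a literal with $\ell(t)\ge2^{-k}/12$.

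By the Lipschitz bound, every $\tilde t$ with $|\tilde t-t|<4^{-k}/12$ encodes a satisfying assignment. Bisection on $\sigma(\cdot)$ finds such a $\tilde t$ in $O(k)$ steps. Testing the resulting assignment decides 3-SAT, which proves (ii). □

**Remark 4.1** Without a bound on the condition number, one may take $d=n-1$ and $\delta=1-1/(2n)$ in Step 1, with $n$ a large fixed power of $d_0$. The two cases become $\mathrm{opt}\le d_0+1$ and $\mathrm{opt}\ge n-d_0$. Thus, for the lasso with an injective matrix, (1.3) is NP-hard to approximate within $n^{1-\theta}$ for every fixed $\theta\in(0,1)$.

## 5 Conclusions

For a box containing the origin and a round target set, increasing $\sigma$ in (1.2) can enlarge the support by a factor of at most $K(\kappa_A\kappa_Q)$, and this constant is sharp. The curvature ratio of $\mathcal Q$ enters it in the same way as the condition number of $A^\top A$. The same constant limits the automatic parameter choice sought in [8], when that choice is understood as (1.3). Taking the largest allowed parameter attains it. A smaller constant cannot be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$, nor, for $\kappa_Q>1$, with any prescribed number of projections and exact solves.

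The lower bounds are worst-case statements about exact zeros, and the hard solutions have very small nonzero entries. They do not rule out good rules for random data, or for criteria that ignore entries below a fixed tolerance. Polyhedral target sets other than points are not round, and finding the corresponding constant for them remains open.
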